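\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbD}{\mathbb D}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcX}{\mathcal X}
\newcommand{\vv}{\mathbf v}
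\newcommand{\dd}{\mathbf d}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Infinite Horizon Impulse Control of Stochastic Functional Differential Equations without Lipschitz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove existence of optimal impulse controls for stochastic functional differential equations (SFDEs) with L\'evy noise whose coefficients need not be Lipschitz in any norm. The equation is assumed strongly well posed and uniformly non-explosive. Its coefficients are locally bounded and continuous, in measure with respect to time, under perturbations that may shift the jumps of the path. Impulses belong to a compact set and act continuously, rewards and costs are semi-continuous, gains are uniformly integrable, and costs are locally bounded away from zero. For a memory functional that is Lipschitz in the supremum norm, the continuity condition reduces to a test on step paths. We show that this test is necessary and sufficient for all problems built on the functional to have an optimal control. It is therefore the exact replacement for the $L^p$-Lipschitz condition used in earlier work. The proofs combine a verification theorem with a quasi-continuous substitute for the stochastic flow.
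\end{abstract}

\section{Introduction}
In an impulse control problem one selects stopping times $\tau_1\le\tau_2\le\cdots$ and, at each $\tau_j$, an impulse $\beta_j$ that displaces the state of a system. With $u=(\tau_j,\beta_j)_{j\ge1}$ and the discounting absorbed in the data, the infinite horizon problem is to maximize
\begin{equation}\label{eq:J}
J(u)=\E\Big[\int_0^\infty\phi(t,X^u_t)\,dt-\sum_{j:\tau_j<\infty}\ell\big(\tau_j,X^{[u]_{j-1}}_{\tau_j},\beta_j\big)\Big].
\end{equation}
Here $X^u$ is the controlled state and $[u]_{j}$ consists of the first $j$ interventions of $u$.

Markovian problems are usually treated through quasi-variational inequalities \cite{BL,OS,BCS}. In the non-Markovian case, Djehiche, Hamad\`ene and Hdhiri \cite{DHH} used Snell envelopes to solve problems in which the impulses are added to an exogenous process. Versions with execution delay appear in \cite{DHHZ,HH}.

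The work closest to ours is that of Perninge \cite{P}, who constructs an optimal control for a class of abstract rewards, called admissible reward pairs, and applies the result to L\'evy-driven SFDEs. The coefficients in that application are Lipschitz in the supremum norm and satisfy, in addition, $L^p$-Lipschitz conditions such as
\begin{equation}\label{eq:Lp}
\int_0^T|a(t,y)-a(t,y')|\,dt\le C\int_{-\infty}^T|y_t-y'_t|\,dt .
\end{equation}
The impulse map is Lipschitz and cannot increase the norm of a large state. These hypotheses allow Kolmogorov's criterion to produce a flow that is regular in the time and size of an intervention. Conditions of the type \eqref{eq:Lp} are also imposed in the finite horizon problem of \cite{JP} and in the application to games in \cite{P2}.

The present article has three main contributions.
\begin{enumerate}[1.]
\item We prove existence, and construct an optimal control recursively, for SFDEs without Lipschitz conditions (Theorem~\ref{thm:main}). We assume strong well-posedness, a bound in probability on the state, and a qualitative property of the coefficients that we call \emph{shift-continuity}. The impulse set is compact and the impulse map is continuous and locally bounded. Rewards and costs are semi-continuous, with uniformly integrable gains and costs locally bounded away from zero. The L\'evy noise needs no moments, and the controller may observe any fixed subfiltration. With elliptic noise and finite jump activity, the dependence on the present state may be merely Borel (Proposition~\ref{prop:borel}). Random horizons are covered if a last-moment intervention at a predictable horizon does not raise the terminal reward (Theorem~\ref{thm:random}).
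\item We show that shift-continuity is the exact condition on the memory (Theorem~\ref{thm:sharp}). A functional $F$ that is Lipschitz in the supremum norm is shift-continuous if and only if every problem whose coefficients are Lipschitz functions of the present state and of $F$ has an optimal control. For a positive linear memory kernel this means that its time integral has no atoms, whereas \eqref{eq:Lp} asks for a bounded density.
\item We extend the abstract existence theorem of \cite{P} to a larger class of rewards (Theorem~\ref{thm:ver} and Proposition~\ref{prop:adm}). Quasi-left continuity of the filtration, square integrability, positive costs and pathwise regularity of value functions are replaced by uniform integrability of the gains and two semi-continuity conditions on expected values. In this generality the verification family is indexed by stopping times, and we do not claim that it has c\`adl\`ag versions.
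\end{enumerate}

Without a modulus of continuity, Kolmogorov's criterion is unavailable. We show instead that the solution is uniformly continuous in probability as a function of the control. This yields a flow that is continuous outside a set which every control avoids with high probability, and such a flow suffices for existence.

Several ingredients are borrowed. Verification families come from \cite{P}, and rewards indexed by stopping times from \cite{EK,KQ,KQR}. Our selection of impulses is an adapted form of the random subsequence lemma in \cite{KS}. Compactness of randomized stopping times and the use of extreme points go back to \cite{BC,EMS}. Deducing convergence in probability from pathwise uniqueness for a pair of solutions, also in combination with Krylov's estimate, is the method of Gy\"ongy and Krylov \cite{GK}; see \cite{BMO} for uses in control. Quasi-continuity with respect to a family of measures is familiar from \cite{DHP}.

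Section~\ref{sec:prel} formulates the abstract problem and defines regular rewards. Section~\ref{sec:ver} solves the problem for such rewards, and Section~\ref{sec:ex} gives two sufficient conditions for regularity. Section~\ref{sec:sfde} treats SFDEs and ends with the necessity result.

\section{Preliminaries}\label{sec:prel}
Let $(\Omega,\mcG,\Prob)$ be a complete probability space with a filtration $\bbF=(\mcF_t)_{t\ge0}$ satisfying the usual conditions, and put $\mcF_\infty=\bigvee_t\mcF_t$. Let $U$ be a compact metric space. We use the following notation.
\begin{itemize}
\item $\mcT_\theta$ is the set of $[0,\infty]$-valued $\bbF$-stopping times $\tau\ge\theta$, and $\mcA(\tau)$ is the set of $\mcF_\tau$-measurable $U$-valued random variables.
\item $\mathsf I=(\R_+\times U)\cup\{\partial\}$ is the one-point compactification of $\R_+\times U$. Every pair $(\infty,b)$ is identified with $\partial$, which stands for no intervention.
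\item $\mcD$ is the set of $\vv=(t_j,b_j)_{j\ge1}\in\mathsf I^{\mathbb N}$ with $t_1\le t_2\le\cdots$, and $t_0:=0$. It is compact and metrizable in the product topology. We write $\dd$ for the metrics of both $U$ and $\mcD$.
\item $[\vv]_k$ is obtained from $\vv$ by replacing all entries after the $k$th by $\partial$.
\item $\mcU$ is the set of $\mcD$-valued $u=(\tau_j,\beta_j)_{j\ge1}$ with $\tau_j\in\mcT_0$ and $\beta_j\in\mcA(\tau_j)$. We put $\mcU^k=\{[u]_k:u\in\mcU\}$ and $\mcU^f=\{u\in\mcU:\tau_j\to\infty\text{ a.s.}\}$.
\item An element $v\in\mcU^k$ always carries its index $k$, and $\tau_k$ denotes its $k$th time. For $\tau\in\mcT_{\tau_k}$ and $\beta\in\mcA(\tau)$, the control $v\circ(\tau,\beta)\in\mcU^{k+1}$ has $(\tau,\beta)$ as its next entry.
\end{itemize}
We abbreviate upper semi-continuous to u.s.c.

\subsection{Problem formulation}
A \emph{reward} is a $\mcG\otimes\mcB(\mcD)$-measurable map $\Phi:\Omega\times\mcD\to[-\infty,\infty)$. It includes all intervention costs. We set
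\[
J(u)=\E[\Phi(u)],\qquad V_k(v)=\sup\{J(u):u\in\mcU,\ [u]_k=v\},\quad v\in\mcU^k .
\]

\begin{defn}\label{def:reg}
The reward $\Phi$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $\{\Phi(u)^+:u\in\mcU\}$ is uniformly integrable and $\sup_{\mcU}J>-\infty$.
\item[(R2)] If $v\in\mcU^k$, if $\tau^n\in\mcT_{\tau_k}$ converges monotonically to $\tau$, and if $\beta^n\in\mcA(\tau^n)$ converges a.s.\ to $\beta\in\mcA(\tau)$, then
$\limsup_nV_{k+1}(v\circ(\tau^n,\beta^n))\le V_{k+1}(v\circ(\tau,\beta))$.
\item[(R3)] $V_k([u]_k)\to J(u)$ as $k\to\infty$, for every $u\in\mcU$.
\end{enumerate}
\end{defn}

\noindent\textbf{Problem 1.} Given a regular reward, find a maximizer of $J$ over $\mcU$.

\subsection{Essential suprema and the stable topology}
Consider a family of $\mcH$-measurable random variables with uniformly integrable positive parts which is stable under pasting along countable $\mcH$-measurable partitions. Its essential supremum $Y$ is an increasing limit of members, so $Y<\infty$. Pasting at the first index where the sequence reaches $Y-\eps$ gives a member that is at least $Y-\eps$ a.s. In particular $\E[Y]$ is the supremum of the expectations. We refer to this as \emph{pasting}.

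Let $\mathcal Y$ be the set of probability measures $Q$ on $\Omega\times\mcD$ with first marginal $\Prob$. We write $Q(H)=\int H\,dQ$. The stable topology on $\mathcal Y$ is generated by the maps $Q\mapsto Q(\xi g)$, where $\xi\in L^\infty(\mcG)$ and $g\in C(\mcD)$. The following is standard \cite{JM,CRV}.

\begin{thm}\label{thm:stable}
The set $\mathcal Y$ is compact and convex, and each $Q\in\mathcal Y$ disintegrates as $\Prob(d\omega)Q(\omega,d\vv)$. If $H$ is bounded and measurable and $H(\omega,\cdot)$ is u.s.c.\ for each $\omega$, then $Q\mapsto Q(H)$ is u.s.c.
\end{thm}

\section{A verification theorem}\label{sec:ver}
\begin{defn}
A \emph{verification family} consists of $\mcF_\theta$-measurable $[-\infty,\infty)$-valued variables $Y^v_\theta$, indexed by $k\ge0$, $v\in\mcU^k$ and $\theta\in\mcT_{\tau_k}$, whose positive parts are uniformly integrable, such that:
\begin{enumerate}[a)]
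\item for $v,v'\in\mcU^k$ we have $Y^v_\theta=Y^{v'}_{\theta'}$ a.s.\ on $\{v=v',\,\theta=\theta'\}$;
\item $Y^v_\infty=\E[\Phi(v)|\mcF_\infty]$ and
\begin{equation}\label{eq:rec}
Y^v_\theta=\esssup_{\tau\in\mcT_\theta}\E[R^v_\tau|\mcF_\theta],\qquad\text{where}\quad R^v_\tau:=\esssup_{\beta\in\mcA(\tau)}Y^{v\circ(\tau,\beta)}_\tau;
\end{equation}
\item $\E[Y^{[u]_k}_{\tau_k}]\to J(u)$ for every $u\in\mcU$.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:ver}
Let $\Phi$ be regular.
\begin{enumerate}[(i)]
\item With $\mcU(v,\theta)=\{u\in\mcU:[u]_k=v,\ \tau_{k+1}\ge\theta\}$, the variables
\begin{equation}\label{eq:value}
Y^v_\theta=\esssup_{u\in\mcU(v,\theta)}\E[\Phi(u)|\mcF_\theta]
\end{equation}
form a verification family. It is the only one if $J$ is finite on every $\mcU^k$.
\item The following recursion is well defined. Given $v=[u^*]_k$, let $\tau^*_{k+1}$ be the smallest $\theta\in\mcT_{\tau^*_k}$ with $Y^v_\theta=R^v_\theta$ a.s., and let $\beta^*_{k+1}$ attain the essential supremum defining $R^v_{\tau^*_{k+1}}$. Every control $u^*$ so obtained solves Problem 1.
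\end{enumerate}
\end{thm}

\begin{proof}
We establish (i) in Step 1, select impulses in Step 2, and prove (ii) in Step 3.

\medskip\noindent\textbf{Step 1.} Pasting applies to \eqref{eq:value}. It shows that the positive parts are uniformly integrable and that $\E[Y^v_{\tau_k}]=V_k(v)$, so c) is (R3). For a), let $A=\{v=v',\theta=\theta'\}\in\mcF_\theta\cap\mcF_{\theta'}$. If $u\in\mcU(v,\theta)$, the control equal to $u$ on $A$ and to $v'$ off $A$ belongs to $\mcU(v',\theta')$. Hence $Y^v_\theta\le Y^{v'}_{\theta'}$ on $A$, and the reverse inequality follows by symmetry.

For $u\in\mcU(v,\theta)$ we have $\E[\Phi(u)|\mcF_{\tau_{k+1}}]\le R^v_{\tau_{k+1}}$, which gives ``$\le$'' in \eqref{eq:rec}. Conversely $R^v_\tau\le Y^v_\tau$, and pasting gives $\E[Y^v_\tau|\mcF_\theta]\le Y^v_\theta$ for $\tau\ge\theta$. This proves b).

For any verification family $\tilde Y$, properties a) and b) and pasting give
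\[
\E[\tilde Y^v_\theta]=\sup\big\{\E[\tilde Y^{v\circ(\tau,\beta)}_\tau]:\tau\in\mcT_\theta,\ \beta\in\mcA(\tau)\big\}.
\]
Iterating along an arbitrary $u\in\mcU(v,\theta)$ and using c) yields $\E[\tilde Y^v_\theta]\ge J(u)$. Iterating with an error of at most $\eps2^{-m}$ at the $m$th step yields a $u$ with $\E[\tilde Y^v_\theta]\le J(u)+\eps$. Thus $\E[\tilde Y^v_\theta]=\E[Y^v_\theta]$. Apply this to the time equal to $\theta$ on $A\in\mcF_\theta$ and to $\infty$ off $A$. If $J(v)$ is finite we obtain $\E[\ett_A\tilde Y^v_\theta]=\E[\ett_AY^v_\theta]$, and uniqueness follows.

\medskip\noindent\textbf{Step 2.} Fix $v\in\mcU^k$ and put $h(\tau,\beta)=Y^{v\circ(\tau,\beta)}_\tau$, so that $\E[h(\tau,\beta)]=V_{k+1}(v\circ(\tau,\beta))$. Let $\tau^n$ converge monotonically to $\tau$, and let $\beta^n\in\mcA(\tau^n)$ be arbitrary. We claim that some $\beta\in\mcA(\tau)$ satisfies
\begin{equation}\label{eq:select}
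\limsup_n\E[h(\tau^n,\beta^n)]\le\E[h(\tau,\beta)].
\end{equation}
Write $h_n=h(\tau^n,\beta^n)$. Passing to a subsequence, we may assume that the $h_n$ are integrable and that $\E[h_n]\to\lambda>-\infty$. They are dominated by $Y^v_{\tau^n}$, which is an $L^1$-bounded forward or backward supermartingale and so has an integrable a.s.\ limit. Hence $L=\limsup_nh_n$ has integrable positive part. By uniform integrability $\E[(h_n-L)^+]\to0$ and $\E[L]\ge\lambda$, so $L$ is integrable.

The function $b\mapsto\liminf_n\{\dd(\beta^n,b)+|h_n-L|\}$ is Lipschitz, and its minimum is zero because $U$ is compact. Choose a minimizer $\beta$ that is measurable for the tail $\sigma$-field of $(\beta^n,h_n)$. This $\sigma$-field is contained in $\mcF_\tau$, and $(\beta,L)$ is a.s.\ a cluster point of $(\beta^n,h_n)$.

Fix $\eps>0$. For all large $n_1$ there is a pair $(\beta',L')$ that is $\mcF_{\tau^n}$-measurable for every $n\ge n_1$ and satisfies $\E[\dd(\beta,\beta')+|L-L'|]<\eps^2$. In the decreasing case take $(\beta,L)$ itself. In the increasing case use that $(\beta,L)$ is $\bigvee_n\mcF_{\tau^n}$-measurable. Call $n$ \emph{good} if $\dd(\beta^n,\beta')+|h_n-L'|<\eps$. Choose $n_2$ so that $[n_1,n_2]$ contains a good index with probability greater than $1-\eps$.

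In the increasing case let $\nu$ be the first good index in this window and put $n_*=n_2$. In the decreasing case let $\nu$ be the last good index and put $n_*=n_1$. Set $\nu=n_*$ if there is no good index. In both cases $\{\nu=n\}\in\mcF_{\tau^n}$. Therefore $\tau^\nu$ is a stopping time, $\beta^\nu\in\mcA(\tau^\nu)$, and $h(\tau^\nu,\beta^\nu)=h_\nu$ by a). Moreover,
\[
\Prob[\dd(\beta^\nu,\beta)\ge2\eps]\le2\eps,\qquad h_\nu\ge h_{n_*}-(h_{n_*}-L)^+-|L-L'|-\eps .
\]
Repeat the construction with $\eps=2^{-m}$ in successive disjoint windows. The resulting times converge monotonically to $\tau$, the impulses converge a.s.\ to $\beta$, and $\liminf_m\E[h_{\nu_m}]\ge\lambda$. Now (R2) gives \eqref{eq:select}.

\medskip\noindent\textbf{Step 3.} Suppose $V_k(v)>-\infty$, and put
\[
D(\tau)=V_k(v)-\E[R^v_\tau]=V_k(v)-\sup_{\beta\in\mcA(\tau)}\E[h(\tau,\beta)].
\]
Then $\inf D=0$. By Step 2, the supremum over $\beta$ is attained and $D$ is lower semi-continuous along monotone sequences. By a),
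\[
D(\tau\vee\tau')+D(\tau\wedge\tau')=D(\tau)+D(\tau').
\]
If $D(\tau^n)\le2^{-n}$, it follows that $D(\sup_{m\ge n}\tau^m)\le2^{1-n}$ and then that $D(\limsup_n\tau^n)=0$. The zeros of $D$ are stable under minima and decreasing limits, so there is a smallest zero $\tau^*$.

We have $\E[Y^v_{\tau^*}]\le V_k(v)=\E[R^v_{\tau^*}]$, whence $Y^v_{\tau^*}=R^v_{\tau^*}$. If also $Y^v_\theta=R^v_\theta$, then $R^v_\theta\ge\E[R^v_{\theta\vee\tau^*}|\mcF_\theta]$. Integrating over $\{\theta<\tau^*\}$ gives $D(\theta\wedge\tau^*)=0$, so $\theta\ge\tau^*$. Thus $\tau^*$ is the time described in (ii).

A maximizer $\beta^*$ of $\E[h(\tau^*,\cdot)]$ attains $R^v_{\tau^*}$, and every $\beta^*$ attaining it satisfies $V_{k+1}(v\circ(\tau^*,\beta^*))=V_k(v)$. By induction $V_k([u^*]_k)=\sup_{\mcU}J$ for all $k$. Finally (R3) gives $J(u^*)=\sup_{\mcU}J$.
\end{proof}

\section{Existence}\label{sec:ex}
It remains to find conditions under which a reward is regular. We first recover the setting of \cite{P}. We then give a condition that does not refer to value functions.

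\subsection{Admissible reward pairs}
The reward in \cite{P} is $\Phi=\varphi-K$, where $K(\vv)=\sum_{j:t_j<\infty}c([\vv]_j)$. An admissible pair $(\varphi,c)$ in the sense of \cite[Definition 2.3]{P} has, among others, the following properties.
\begin{enumerate}
\item[(P1)] $\varphi(u)$ and $c(u)$ are bounded in $L^2$ uniformly in $u$, and $c([\vv]_j)\ge\delta(t_j)$ for a deterministic, positive, non-increasing $\delta$.
\item[(P2)] $\kappa(T):=\sup_{u,k}\E\big[\ett_{[\tau_{k+1}\ge T]}|\varphi(u)-\varphi([u]_k)|\big]\to0$ as $T\to\infty$.
\item[(P3)] For $v\in\mcU^k$ and $m>k$, let
\[
g(\tau,\beta)=\esssup\big\{\E[\Phi(u)+K(v)|\mcF_\tau]:u\in\mcU^m,\ [u]_{k+1}=v\circ(\tau,\beta)\big\}.
\]
On $\{\tau<\infty\}$ this is the value at $(\tau,\beta)$ of a random field $g(t,b)$ which is u.s.c.\ in $b$ and right-continuous in $t$ uniformly in $b$. If $\theta_n$ announces $\theta$, then $\limsup_n\sup_b\{g(\theta_n,b)-g(\theta,b)\}\le0$ a.s.\ on $\{\theta<\infty\}$.
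\end{enumerate}
The field in (P3) is $\chi-c^v$ in the notation of \cite{P}. As in that paper, the representation is understood to hold for random $\beta$.

\begin{prop}\label{prop:adm}
Under (P1)--(P3) the reward $\Phi$ is regular, and $J$ is finite on every $\mcU^k$.
\end{prop}

\begin{proof}
Property (P1) gives (R1) and the finiteness. It also shows that $\E[K(u)]$ is bounded on any set of controls on which $J$ is bounded below. If $\E[K(u)]\le M$, then $\Prob[\tau_{m+1}<T]\le M/(m\delta(T))$, so
\[
\E|\varphi(u)-\varphi([u]_m)|\le r_m(M):=\inf_T\Big\{C\Big(\frac{M}{m\delta(T)}\Big)^{1/2}+\kappa(T)\Big\}\xrightarrow[m\to\infty]{}0 .
\]
For such $u$ we conclude that $J(u)\le J([u]_m)+r_m(M)$ and that $J([u]_m)\to J(u)$.

The sequence $V_k([u]_k)$ decreases to some $\lambda\ge J(u)$. If $\lambda>-\infty$, choose $u^k$ with $[u^k]_k=[u]_k$ and $J(u^k)\ge\lambda-1/k$. Their expected costs are bounded by some $M$, and so is that of $u$. Hence $\lambda\le\lim_k\{J([u]_k)+r_k(M)\}=J(u)$, which is (R3).

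In (R2) we may assume that the values $V_{k+1}(v\circ(\tau^n,\beta^n))$ are bounded below. With $g_n=g(\tau^n,\beta^n)$, they are then at most $\E[g_n]-\E[K(v)]+r_m(M)$, where $M$ does not depend on $n$ or $m$. Also $\E[g(\tau,\beta)]-\E[K(v)]\le V_{k+1}(v\circ(\tau,\beta))$. By uniform integrability, it suffices to show for each $m$ that $(g_n-g(\tau,\beta))^+\to0$ in probability.

On $\{\tau<\infty\}$ this follows from (P3). In the increasing case we use the announcing sequence $\theta_n$ that equals $\tau^n\wedge n$ on $\{\tau^n<\tau\}$ and $n$ elsewhere. On $\{\tau=\infty\}$ we have $\E[\varphi(v)|\mcF_{\tau^n}]\to\E[\varphi(v)|\mcF_\infty]=g(\tau,\beta)$. Moreover, pasting and (P2) give
\[
\E\big[\ett_{[\tau^n\ge T]}(g_n-\E[\varphi(v)|\mcF_{\tau^n}])^+\big]\le\kappa(T).
\]
Letting $n\to\infty$ and then $T\to\infty$ completes the proof.
\end{proof}

\subsection{Quasi-upper semi-continuous rewards}
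\begin{defn}
A set $C\in\mcG\otimes\mcB(\mcD)$ is \emph{$\eps$-large} if its sections $C(\omega)$ are closed and $\Prob[u\notin C]\le\eps$ for all $u\in\mcU$. A reward $\Phi$ is \emph{quasi-u.s.c.} if for every $\eps>0$ there is an $\eps$-large set $C$ such that the restriction of $\Phi(\omega,\cdot)$ to $C(\omega)$ is u.s.c.\ for all $\omega$.
\end{defn}

Let $\mcB_t$ be the $\sigma$-field on $\mcD$ generated by the sets $\{(t_j,b_j)\in A\}$, where $j\ge1$ and $A\subset[0,t]\times U$ is Borel. Write $Q[H|\mcG]=\int H(\cdot,\vv)Q(\cdot,d\vv)$. Let $\mcR$ be the set of $Q\in\mathcal Y$ such that $Q[g|\mcG]$ is $\mcF_t$-measurable for every $t$ and every bounded $\mcB_t$-measurable $g$. The same then holds for bounded $\mcF_t\otimes\mcB_t$-measurable integrands. For $u\in\mcU$, the measure $Q_u=\Prob(d\omega)\delta_{u(\omega)}(d\vv)$ belongs to $\mcR$.

\begin{lem}\label{lem:ext}
The set $\mcR$ is compact and convex, and each of its extreme points is $Q_u$ for some $u\in\mcU$.
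\end{lem}

\begin{proof}
By a monotone class argument and right-continuity of $\bbF$, membership of $\mcR$ is equivalent to
\[
Q\big((\xi-\E[\xi|\mcF_t])g\big)=0
\]
for all $t$, all $\xi\in L^\infty(\mcG)$, and all finite products $g$ of functions $f(t_j,b_j)$ with $f\in C_c([0,t)\times U)$. These conditions are closed and linear, which proves the first assertion.

Let $Q$ be extreme, and suppose inductively that $[\vv]_{j-1}=v$, $Q$-a.s., for some $v\in\mcU^{j-1}$. Consider a measurable $f$ with $|f|\le1$ and $Q[f|\mcG]=0$, such that $f\ett_{[t_j\le t]}$ is $\mcF_t\otimes\mcB_t$-measurable for each $t$. A bounded $\mcB_t$-measurable $g$ equals the $\mcF_t$-measurable variable $g(v)$, $Q$-a.s.\ on $\{t_j>t\}$. Therefore
\[
Q[fg|\mcG]=Q\big[f\ett_{[t_j\le t]}(g-g(v))\,\big|\,\mcG\big]
\]
is $\mcF_t$-measurable. Thus $(1\pm f)Q\in\mcR$, and extremality forces $f=0$, $Q$-a.s.

The process $A_t=Q(\cdot,\{t_j\le t\})$ is adapted and right-continuous. Take $f=A_{t_j}+A_{t_j-}-1$, with $A_{0-}=0$. For fixed $\omega$, let $s,s'$ be independent with distribution function $A(\omega)$. Then $f(s)$ is the conditional mean of $\operatorname{sgn}(s-s')$ given $s$. It is centred by symmetry, and hence vanishes by the previous paragraph. The mean of $f(s)e^{-s}$ is the mean of $-\frac12|e^{-s}-e^{-s'}|$, so $s=s'$ a.s. Consequently $t_j=\tau_j$, $Q$-a.s., for a stopping time $\tau_j$.

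Next let $g:\mathsf I\to[0,1]$ be continuous and put $G=Q[g(t_j,b_j)|\mcG]$. Since $G\ett_{[\tau_j\le t]}=Q[g(t_j,b_j)\ett_{[t_j\le t]}|\mcG]$, the variable $G$ is $\mcF_{\tau_j}$-measurable. The choice $f=(g(t_j,b_j)-G)\ett_{[\tau_j\le t_j]}$ gives $g(t_j,b_j)=G$, $Q$-a.s. Using countably many $g$ that separate points, we obtain $(t_j,b_j)=(\tau_j,\beta_j)$ with $\beta_j\in\mcA(\tau_j)$. This completes the induction.
\end{proof}

\begin{thm}\label{thm:quasi}
Let $\Phi$ satisfy (R1). Suppose that for every $\eps>0$ there is a quasi-u.s.c.\ reward $\Phi_\eps$, bounded above, with $\E[\Phi_\eps(u)]-\eps\le J(u)\le\E[\Phi_\eps(u)]+\eps$ for all $u\in\mcU$. Then $\Phi$ is regular.
\end{thm}

\begin{proof}
Properties (R2) and (R3) are preserved under such uniform approximation. It is thus enough to prove them when $\Phi$ itself is quasi-u.s.c.\ and bounded above.

We first show that $Q\mapsto Q(\Phi)$ is u.s.c.\ on $\mcR$. Since $\Phi\vee(-M)$ decreases to $\Phi$, we may assume for this purpose that $|\Phi|\le M$. Let $C$ be an $\eps$-large set on which $\Phi$ is u.s.c. By Theorem~\ref{thm:stable}, the set $\{Q\in\mcR:Q(C)\ge1-\eps\}$ is closed and convex. It contains every $Q_u$, so it equals $\mcR$ by Lemma~\ref{lem:ext} and the Krein--Milman theorem. The function $H=\Phi\ett_C-M\ett_{C^c}$ has u.s.c.\ sections, and $|Q(\Phi)-Q(H)|\le2M\eps$ on $\mcR$. Hence $Q\mapsto Q(\Phi)$ is a uniform limit of u.s.c.\ functions.

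If $[u^k]_k=[u]_k$ for all $k$, then $Q_{u^k}\to Q_u$. So $\limsup_kJ(u^k)\le J(u)$, which gives (R3).

Now let $w\in\mcU^k$ and suppose that $[u^n]_k\to w$ a.s.\ and $J(u^n)\to\lambda>-\infty$. A cluster point $Q$ of $(Q_{u^n})$ satisfies $Q(\Phi)\ge\lambda$ and lies in the closed face $\{Q\in\mcR:Q(\dd([\vv]_k,w))=0\}$. The maximizers of $Q(\Phi)$ over this face form a non-empty closed face, which contains an extreme point $Q_u$ of $\mcR$. Then $[u]_k=w$ and $V_k(w)\ge J(u)\ge\lambda$. This implies (R2).
\end{proof}

\section{Application to impulse control of SFDEs}\label{sec:sfde}
Let $\bbD$ be the space of c\`adl\`ag paths $\R_+\to\R^d$, with the Borel $\sigma$-field of the Skorokhod topology. Put $\|y\|_t=\sup_{s\le t}|y_s|$. The complete metric $\varrho(y,y')=\sum_{n\ge1}2^{-n}(1\wedge\|y-y'\|_n)$ describes locally uniform convergence.

Let $\mu$ be a Radon measure on $E=\R^{d'}\setminus\{0\}$, and let $E=E_0\cup E_1$ be a Borel partition with $\mu(E_1)<\infty$. A \emph{set-up} is a filtered probability space satisfying the usual conditions, with an adapted $d'$-dimensional Brownian motion $B$ and an adapted Poisson measure $N$ of intensity $dt\,\mu(de)$. The two are independent, and their increments after $t$ are jointly independent of the $\sigma$-field at time $t$. We write $\bar N=N-\ett_{E_0}dt\,\mu(de)$. We fix a set-up $(\Omega,\mcG,\bbG,\Prob,B,N)$ and let $\bbF$ be any subfiltration of $\bbG$ satisfying the usual conditions.

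As in \cite{P2}, we separate the impulses from the rest of the motion. For $z\in\bbD$ and $\vv\in\mcD$, define $\mcX^j=\mcX^j(z,\vv)$ by $\mcX^0=z$ and
\[
\mcX^j=\mcX^{j-1}+\Delta_j\ett_{[t_j,\infty)},\qquad\Delta_j=\Gamma(t_j,\mcX^{j-1},b_j)-\mcX^{j-1}_{t_j},
\]
with $\Delta_j=0$ if $t_j=\infty$. For a control $u$ with at most $k$ interventions, the state is $X=\mcX^k(Z,u)$, where the adapted c\`adl\`ag process $Z$ solves
\begin{equation}\label{eq:sfde}
Z_t=x_0+\int_0^ta(s,X)\,ds+\int_0^t\sigma(s,X)\,dB_s+\int_0^t\!\int_E\gamma(s,X,e)\,\bar N(ds,de).
\end{equation}
Thus $X$ follows the SFDE between interventions and is reset by $\Gamma$ at each of them. A fixed initial history is absorbed in the coefficients. A \emph{solution up to $\theta$} satisfies \eqref{eq:sfde} for all finite $t\le\theta$.

\subsection{Assumptions}
A Borel functional $F(t,y)$ is \emph{non-anticipative} if it depends only on $t$ and $y|_{[0,t)}$. Dependence on $y_t$ can be replaced by dependence on $y_{t-}$ in $a$ and $\sigma$ without changing the equation.

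\begin{defn}\label{def:shift}
We write $y^n\rightsquigarrow y$ if, for some $k\ge0$,
\[
y^n=z^n+\sum_{j=1}^kx^n_j\ett_{[t^n_j,\infty)},\qquad y=z+\sum_{j=1}^kx_j\ett_{[t_j,\infty)},
\]
where $z^n\to z$ in the Skorokhod topology and $(t^n_j,x^n_j)\to(t_j,x_j)$ in $\R_+\times\R^d$. A non-anticipative $F$ is \emph{shift-continuous} if $y^n\rightsquigarrow y$ implies $F(\cdot,y^n)\to F(\cdot,y)$ in Lebesgue measure on bounded intervals.
\end{defn}

If $y^n\rightsquigarrow y$, then the $y^n$ are uniformly bounded on compacts and converge to $y$ at all but countably many times.

\begin{ass}\label{ass:dyn}\leavevmode
\begin{enumerate}[i)]
\item The coefficients are Borel, and $a$, $\sigma$ and each $\gamma(\cdot,\cdot,e)$ are non-anticipative and shift-continuous. For each $L$ there are a constant $C_L$ and a finite Borel function $g_L$ with $\int_{E_0}g_L^2\,d\mu<\infty$, such that $|a|+|\sigma|\le C_L$ and $|\gamma|\le g_L(e)$ whenever $t\vee\sup_{s<t}|y_s|\le L$.
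\item The map $\Gamma:\R_+\times\bbD\times U\to\R^d$ is Borel, depends on $y$ only through $y|_{[0,t]}$, and is bounded on each set $\{t\vee\|y\|_t\le L\}$. If $y^n\rightsquigarrow y$ and $(t_n,y^n_{t_n},b_n)\to(t,y_t,b)$, then $\Gamma(t_n,y^n,b_n)\to\Gamma(t,y,b)$.
\item For each $u\in\mcU^k$ equation \eqref{eq:sfde} has a solution $Z^u$, and $\{\|Z^u\|_T:u\in\mcU^k\}$ is bounded in probability for all $k$ and $T$. On every set-up, for every control of that set-up with a bounded number of interventions and every stopping time $\theta$, two solutions up to $\theta$ agree on $[0,\theta]$.
\end{enumerate}
\end{ass}

For $u,u'\in\mcU^k$, consider the stopping time $\theta=\inf\{\tau_j\wedge\tau'_j:(\tau_j,\beta_j)\ne(\tau'_j,\beta'_j)\}$. The process $Z^{u'}$ solves the equation for $u$ up to $\theta$. Hence
\begin{equation}\label{eq:local}
Z^u=Z^{u'}\text{ on }[0,\theta],\quad\text{and in particular }Z^u=Z^{u'}\text{ a.s.\ on }\{u=u'\}.
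\end{equation}
For $u\in\mcU^f$ we may therefore define $X^u=X^{[u]_k}$ on $[0,\tau_{k+1})$.

\begin{ass}\label{ass:rew}
The maps $\phi:\Omega\times\R_+\times\R^d\to[-\infty,\infty)$ and $\ell:\Omega\times\R_+\times\R^d\times U\to(0,\infty]$ are measurable. The first is u.s.c.\ in $x$. The second is lower semi-continuous in $(t,x,b)$, and $\ell\ge\delta(t)$ for a deterministic, positive, non-increasing $\delta$. Furthermore,
\begin{equation}\label{eq:ui}
\lim_{M\to\infty}\sup_{u\in\mcU^f}\E\int_0^\infty\big(\phi(t,X^u_t)-M\ett_{[t\le M]}\big)^+dt=0,
\end{equation}
and the functional \eqref{eq:J} is finite for some $u\in\mcU^f$.
\end{ass}

\begin{rem}\label{rem:lip}
Suppose that $a$ and $\sigma$ are Lipschitz and of linear growth in the supremum norm. Suppose the same of $\gamma$, with a finite constant $\bar\gamma(e)$ that is square integrable on $E_0$. Then iii) holds for every $\Gamma$ as in ii). Indeed, the usual Picard and Gr\"onwall arguments apply between consecutive interventions and atoms of $N$ with mark in $E_1$, and the number of these in $[0,T]$ is bounded in probability. Condition iii) also holds for non-Lipschitz equations. An example is $d=d'=1$, $\gamma=0$ and $\sigma=|y_{t-}|^{1/2}$, with a drift that is a Lipschitz function of $y_{t-}$ \cite{YW}.
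\end{rem}

\begin{rem}
Assumption 5.1 and Hypothesis Disc.-A of \cite{P} imply our assumptions, with $E_1=\emptyset$. We read them as including $\bbF\subset\bbG$ and $\bar\gamma\in L^2(\mu)$, which the stochastic integrals there require. The integral Lipschitz conditions and bounded convergence give shift-continuity and ii), and Remark~\ref{rem:lip} gives iii). The cost in \cite{P} is a finite minimum of continuous functions defined on closed sets, and so is lower semi-continuous. Finally, the weighted $L^2$-bound in Disc.-A gives \eqref{eq:ui} for the discounted running reward.
\end{rem}

\subsection{Existence of optimal controls}
Assumption~\ref{ass:dyn} is in force in this subsection. We begin with a deterministic observation.

\begin{lem}\label{lem:det}
Let $z^n\to z$ in the Skorokhod topology and $\vv^n\to\vv$. Suppose that $z^n(t^n_j)\to z(t_j)$ for all $j\le k$ with $t_j<\infty$. Then for these $j$ the jumps $\Delta^n_j$ converge to $\Delta_j$, the states $\mcX^{j-1}_{t^n_j}(z^n,\vv^n)$ converge to $\mcX^{j-1}_{t_j}(z,\vv)$, and $\mcX^j(z^n,\vv^n)\rightsquigarrow\mcX^j(z,\vv)$.
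\end{lem}

\begin{proof}
We have $\mcX^{j-1}_{t_j}(z,\vv)=z(t_j)+\sum_{i<j}\Delta_i$. The claims follow by induction on $j$ from Assumption~\ref{ass:dyn}.ii).
\end{proof}

\begin{prop}\label{prop:uc}
For each $k$,
\[
\lim_{\eps\to0}\ \sup\big\{\E[\varrho(Z^u,Z^{\tilde u})]:u,\tilde u\in\mcU^k,\ \dd(u,\tilde u)\le\eps\text{ a.s.}\big\}=0 .
\]
\end{prop}

\begin{proof}
Take $u^n,\tilde u^n\in\mcU^k$ with $\dd(u^n,\tilde u^n)\le\eps_n\to0$, and let $Z^n,\tilde Z^n$ be the solutions. It suffices to find a subsequence along which $\varrho(Z^n,\tilde Z^n)\to0$ in probability.

\medskip\noindent\textbf{Step 1.} By ii) and iii), $\|X^u\|_T$ is bounded in probability over $\mcU^k$ for each $T$. Outside an event of uniformly small probability, the integrands in \eqref{eq:sfde} therefore coincide on a given bounded interval with predictable integrands bounded by $C_L$ and $g_L$. The probability of an atom of $N$ in $(\theta,\theta+h]\times E_1$ is at most $h\mu(E_1)$. Doob's inequality now gives, for all $T,\eps>0$,
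\begin{equation}\label{eq:aldous}
\lim_{h\to0}\ \sup_{u\in\mcU^k}\ \sup_{\theta\le T}\ \Prob\Big[\sup_{s\le h}|Z^u_{\theta+s}-Z^u_\theta|>\eps\Big]=0,
\end{equation}
where $\theta$ ranges over $\bbG$-stopping times. By Aldous' criterion \cite{Al}, the pairs $(Z^n,\tilde Z^n)$ are tight in the Skorokhod space of $\R^{2d}$-valued paths.

We use locally uniform convergence for $B$ and vague convergence for $N$. Along a subsequence, Skorokhod's representation theorem provides copies $(B^n,N^n,u^n,\tilde u^n,Z^n,\tilde Z^n)$ of the data that converge a.s.\ to a limit $(B,N,u,u,Z,\tilde Z)$.

Let $\mcH_s$ be generated by the variables
\[
B_r,\quad\int_0^rZ_t\,dt,\quad\int_0^r\tilde Z_t\,dt\quad(r\le s),\qquad N(f),\qquad g(\tau_j,\beta_j),
\]
where $f\in C_c([0,s)\times E)$ and $g\in C_c([0,s)\times U)$. These are continuous functions of the data. So are $B_r-B_s$ for $r\ge s$ and $N(f)$ for $f\in C_c((s,\infty)\times E)$. The two collections are independent for each $n$, and hence in the limit. The completion of $(\mcH_{s+})$ thus defines a set-up for which $u$ is a control and $Z,\tilde Z$ are adapted.

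\medskip\noindent\textbf{Step 2.} On $\{\tau_j<\infty\}$ we have $h^{-1}\int_0^hZ^n_{\tau^n_j+s}\,ds\to h^{-1}\int_0^hZ_{\tau_j+s}\,ds$ a.s., for every $h>0$. Together with \eqref{eq:aldous} and right-continuity of $Z$, this shows that $Z^n_{\tau^n_j}\to Z_{\tau_j}$ in probability on that event. We pass to a subsequence along which the convergence is a.s.

Put $X^n=\mcX^k(Z^n,u^n)$ and $X=\mcX^k(Z,u)$. Interventions with $\tau_j=\infty$ eventually have no effect on a given bounded interval, so Lemma~\ref{lem:det} applies. For $K\in\mathbb N$, let $\gamma^K$ equal $\gamma$ on $E_0$ and the radial projection of $\gamma$ onto the ball of radius $K$ on $E_1$. Define $H=(\sigma(\cdot,X),\gamma^K(\cdot,X,\cdot))$, and define $H^n$ likewise from $X^n$. Shift-continuity and dominated convergence give, a.s.\ for all $T$ and $K$,
\begin{equation}\label{eq:coef}
a(\cdot,X^n)\to a(\cdot,X)\text{ in }L^1[0,T],\qquad H^n\to H\text{ in }\mathcal L:=L^2[0,T]\times L^2([0,T]\times E,\,dt\,d\mu).
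\end{equation}

\medskip\noindent\textbf{Step 3.} We show that $Z$ solves \eqref{eq:sfde}. Fix $t\le T$. For a predictable $G$ with paths in $\mathcal L$, let $I(G)$ be its integral over $[0,t]$ against $B$ and the fully compensated measure $N-dt\,d\mu$. Stopping and the isometry give
\begin{equation}\label{eq:leng}
\Prob[|I(G)|>\eps]\le\alpha^2/\eps^2+\Prob[\|G\|_{\mathcal L}>\alpha].
\end{equation}
The defect of the equation with $\gamma^K$ in place of $\gamma$ is
\[
\Xi=Z_t-x_0-\int_0^t\Big(a(s,X)+\int_{E_1}\gamma^K(s,X,e)\,\mu(de)\Big)ds-I(H).
\]
For the original solutions $Z^u$, $u\in\mcU^k$, this defect vanishes outside an event of probability at most
\[
p_K:=\inf_{L\ge T}\Big\{\sup_{u\in\mcU^k}\Prob[\|X^u\|_T>L]+T\mu(E_1\cap\{g_L>K\})\Big\},
\]
and $p_K\to0$ as $K\to\infty$.

Choose an orthonormal basis of $L^2(\mu)$ in $C_c(E)$. Define $\Pi_m$ on $\mathcal L$ as follows. Divide $[0,T]$ into $m$ equal cells, and replace a function on each cell by its time average over the preceding cell, or by zero on the first cell. Then project the second component onto the first $m$ basis vectors. The operators $\Pi_m$ are contractions that converge strongly to the identity, and $\Pi_mH$ is predictable.

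Let $\Xi_m$ be $\Xi$ with $I(\Pi_mH)$ in place of $I(H)$, and let $\Xi^n_m$ be the same function of the $n$th copy. The integral $I(\Pi_mH)$ is a finite sum of continuous linear functionals of $H$, multiplied by increments of $B$ or by compensated increments of $N$ tested against basis vectors. Since $N$ has no fixed times of jump, \eqref{eq:coef} gives $\Xi^n_m\to\Xi_m$ a.s. Applying \eqref{eq:leng} on the original space, we get
\[
\Prob[|\Xi^n_m|>\eps]\le p_K+\alpha^2/\eps^2+\Prob[\|H^n-\Pi_mH^n\|_{\mathcal L}>\alpha].
\]
By \eqref{eq:leng} on the limiting set-up, $\Xi_m\to\Xi$ in probability. Letting in turn $n\to\infty$, $m\to\infty$, $\alpha\to0$ and $\eps\to0$ gives $\Prob[\Xi\ne0]\le p_K$. Letting $K\to\infty$ proves \eqref{eq:sfde}.

The same argument applies to $\tilde Z$, with the same control $u$. Pathwise uniqueness gives $Z=\tilde Z$. As the pair converges in the Skorokhod topology, $Z^n-\tilde Z^n\to0$ in that topology, and hence locally uniformly.
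\end{proof}

The next result takes the place of a continuous flow.

\begin{prop}\label{prop:flow}
There are measurable maps $\zeta^k:\Omega\times\mcD\to\bbD$ with $\zeta^k(u)=Z^{[u]_k}$ a.s.\ for all $u\in\mcU$ and $k\ge0$. For every $\eps>0$ there is an $\eps$-large set $C$ such that, for all $k$:
\begin{enumerate}[a)]
\item if $\vv^n\to\vv$ in $C(\omega)$, then $\zeta^k(\vv^n)\to\zeta^k(\vv)$ locally uniformly, and $\zeta^k_{t^n_j}(\vv^n)\to\zeta^k_{t_j}(\vv)$ for every $j$ with $t_j<\infty$;
\item on $C$ we have $\zeta^{k+1}=\zeta^k$ on $[0,t_{k+1}]$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1.} Fix $k$, $h>0$ and a finite ordered $h$-net of $U$. For $r\in[0,1]$ we obtain $\pi^r_h\vv$ from $[\vv]_k$ by rounding. Replace $t_j$ by $h\lceil t_j/h+r\rceil$, and $b_j$ by the first point of the net within distance $(1+r)h$. Then replace by $\partial$ every entry whose new time exceeds $1/h$.

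The maps $\pi^r_h$ take values in a common finite set, and they send $\mcU$ into $\mcU^k$ because times are rounded upwards. As $h\to0$, $\dd(\pi^r_h\vv,[\vv]_k)\to0$ uniformly in $(r,\vv)$. For given $\vv$ and $h$, the map $\pi^r_h$ is constant near $\vv$ for all but finitely many $r$. Hence the finitely supported measure on $\bbD$ given by
\[
\nu_h(\omega,\vv)=\int_0^1\delta_{Z^{\pi^r_h\vv}(\omega)}\,dr
\]
is continuous in $\vv$ for the total variation norm. Only solutions for deterministic controls enter this definition.

Put $D(\nu,\nu')=\iint\varrho\,d\nu\,d\nu'$, identifying points with Dirac masses. It satisfies the triangle inequality. By \eqref{eq:local},
\[
\E[D(\nu_h(u),Z^{[u]_k})]=\int_0^1\E[\varrho(Z^{\pi^r_hu},Z^{[u]_k})]\,dr .
\]
By Proposition~\ref{prop:uc} we can choose $h_m$ so that this is at most $4^{-m}/2$ for all $u\in\mcU$. Write $\nu_m=\nu_{h_m}$. The function $D(\nu_m,\nu_{m+1})$ is continuous in $\vv$, so Markov's inequality shows that
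\[
C_l=\bigcap_{m\ge l}\{D(\nu_m,\nu_{m+1})\le2^{-m}\}
\]
is $2^{1-l}$-large.

At a point of $C_l$ and for $m\ge l$, choose $z_m$ in the support of $\nu_{m+1}$ with $D(\nu_m,z_m)\le2^{-m}$. Then $\varrho(z_m,z_{m+1})\le3\cdot2^{-m}$. So $z_m$ converges to some $\zeta^k$, and $D(\nu_m,\zeta^k)\le7\cdot2^{-m}$. Since $\nu_m$ converges weakly to $\delta_{\zeta^k}$, this limit is measurable and independent of the choices made. Set $\zeta^k=0$ outside $\bigcup_lC_l$. For $\vv,\vv'\in C_l(\omega)$,
\[
\varrho(\zeta^k(\vv),\zeta^k(\vv'))\le14\cdot2^{-m}+\|\nu_m(\vv)-\nu_m(\vv')\|_{TV},
\]
so $\zeta^k$ is continuous on $C_l(\omega)$. Each $u\in\mcU$ lies a.s.\ in $\bigcup_lC_l$, and $D(\nu_m(u),Z^{[u]_k})\to0$ a.s. Hence $\zeta^k(u)=Z^{[u]_k}$ a.s.

\medskip\noindent\textbf{Step 2.} Choose versions of the countably many solutions used in Step 1 that jump only at times when $N$ has an atom. The same is then true of their locally uniform limits $\zeta^k(\vv)$.

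Let $(K_i)$ be compact sets exhausting $E$. For $h_i>0$, consider the random open subset of $\R_+$
\[
O=\{t:N((t,t+h_i)\times K_i)>0\text{ for some }i\}.
\]
Every stopping time satisfies $\Prob[\tau\in O]\le\sum_ih_i\mu(K_i)$. For each $j$ choose a set $O_j$ of this form for which the bound is at most $\eps2^{-j-1}$.

Intersect the set $\{t_j\notin O_j\text{ for all }j\}$ with one set from Step 1 for each $k$, the exceptional probabilities of the latter adding up to at most $\eps/2$. The intersection is $\eps$-large. Let $\vv^n\to\vv$ in one of its sections, with $t_j<\infty$. If $N$ has an atom at time $t_j$, then $O_j$ contains a left neighbourhood of $t_j$, so $t^n_j\ge t_j$ for large $n$. Otherwise $\zeta^k(\vv)$ is continuous at $t_j$. In either case a) follows from locally uniform convergence.

Finally, impose b). By \eqref{eq:local} it holds a.s.\ along every control, and by a) it defines a closed subset of each section.
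\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:dyn} and \ref{ass:rew}, there is a regular reward $\Phi$ whose expectation equals \eqref{eq:J} on $\mcU^f$ and $-\infty$ on $\mcU\setminus\mcU^f$. Consequently \eqref{eq:J} attains its supremum over $\mcU^f$, and the recursion in Theorem~\ref{thm:ver} produces an optimal control.
\end{thm}

\begin{proof}
Put $\xi^k(\vv)=\mcX^k(\zeta^k(\vv),\vv)$ and
\[
\Phi(\vv)=\sum_{k\ge0}\int_{t_k}^{t_{k+1}}\phi(t,\xi^k_t(\vv))\,dt-\sum_{j:t_j<\infty}\ell\big(t_j,\xi^{j-1}_{t_j}(\vv),b_j\big),
\]
provided that $t_j\to\infty$ and that the total integral of $\phi^+$ is finite. Otherwise put $\Phi(\vv)=-\infty$. Define $\Phi_M$ in the same way from $\phi\wedge M\ett_{[t\le M]}$, so that $\Phi_M\le M^2$.

Let $\eps_M$ be the supremum in \eqref{eq:ui}. Fatou's lemma, applied along $[u]_k$ on the event $\{\tau_j\to\infty\}$, shows that for all $u\in\mcU$ and all large $M$,
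\[
\Phi_M(u)\le\Phi(u)\le\Phi_M(u)+G_M(u)\ \text{ a.s.},\qquad\text{where } G_M(u)\ge0\text{ and }\E[G_M(u)]\le\eps_M .
\]
Thus $\Phi$ satisfies (R1) and has the stated expectation. By Theorem~\ref{thm:quasi}, it remains to prove that $\Phi_M$ is quasi-u.s.c.

Take $C$ from Proposition~\ref{prop:flow} and let $\vv^n\to\vv$ in $C(\omega)$. If $\sup_jt_j<T<\infty$, then for each $m$ the cost of $\vv^n$ is eventually at least $m\delta(T)$. Hence $\Phi_M(\vv^n)\to-\infty$.

Suppose that $t_j\to\infty$. If $t_k<t<t_{k+1}$, then $t^n_k<t<t^n_{k+1}$ for large $n$, and $\xi^k_t(\vv^n)\to\xi^k_t(\vv)$ by Proposition~\ref{prop:flow} and Lemma~\ref{lem:det}. The same results give $\xi^{j-1}_{t^n_j}(\vv^n)\to\xi^{j-1}_{t_j}(\vv)$ when $t_j<\infty$. Semi-continuity of $\phi$ and $\ell$, with Fatou's lemma for the integral and for the sum, now gives $\limsup_n\Phi_M(\vv^n)\le\Phi_M(\vv)$.
\end{proof}

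For non-degenerate noise, continuity in the present state can be dispensed with.

\begin{prop}\label{prop:borel}
Suppose that $\mu(E)<\infty$ and $\sigma\sigma^\top\ge\lambda\,\mathrm{Id}$ for some $\lambda>0$. In Assumption~\ref{ass:dyn}.i), replace shift-continuity by the requirement that each of $a$, $\sigma$ and $\gamma(\cdot,\cdot,e)$ has the form $f(t,y_{t-},G(t,y))$. Here $G$ is $\R^q$-valued and shift-continuous, and $f$ is Borel and continuous in its last argument. Then Theorem~\ref{thm:main} remains true.
\end{prop}

\begin{proof}
Shift-continuity of the coefficients was used only for \eqref{eq:coef}. Between consecutive interventions and atoms of $N$, the state is a continuous It\^o process. For such a process with bounded coefficients and uniformly elliptic diffusion, Krylov's estimate \cite[Section 2.2]{Kr} bounds the expected time that $(t,X_t)$ spends in a set $O$, before time $T$ and before exit from a ball, by $C|O|^{1/(d+1)}$.

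The number of these intervals in $[0,T]$ and the norms $\|X^n\|_T$ are bounded in probability. We apply the estimate conditionally on each interval, stopping on exit from a large ball. For each $\eps>0$ this gives a constant $C_\eps$ such that
\[
\E\int_0^T\ett_O(t,X^n_t)\,dt\le\eps+C_\eps|O|^{1/(d+1)}
\]
for all $n$ and all open $O\subset\R^{1+d}$. By Fatou's lemma, $X$ satisfies the same bound.

By Lusin's theorem for the $C(\R^q)$-valued map $(t,x)\mapsto f(t,x,\cdot)$, the function $f$ is jointly continuous on $O^c\times\R^q$ for open sets $O$ of arbitrarily small measure. Also $(X^n_{t-},G(t,X^n))\to(X_{t-},G(t,X))$ in $dt\otimes\Prob$-measure on $[0,T]$. The coefficients therefore converge in this measure. The local bounds give \eqref{eq:coef} in probability, and hence a.s.\ along a subsequence.
\end{proof}

This covers, for instance, $\sigma=\mathrm{Id}$ and $\gamma=0$ with any bounded Borel drift $f(t,y_{t-})$, for which strong well-posedness is due to Veretennikov \cite{Ve}.

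\subsection{The random horizon setting}
Let $\eta$ be a $\mcG$-measurable time in $[0,\infty]$. Since $\phi$ may depend on $\omega$, a factor $\ett_{[t<\eta]}$ in the running reward is already permitted. We add the terminal reward
\[
\Psi(u)=\ett_{[\eta<\infty]}\,\psi\big(X^{[u]_{n(u)}}_\eta\big),\qquad n(u)=\#\{j:\tau_j<\eta\},
\]
which disregards interventions made at $\eta$.

\begin{ass}\label{ass:rh}
The map $\psi:\Omega\times\R^d\to[-\infty,\infty)$ is measurable and u.s.c.\ in $x$. The family $\{\Psi(u)^+:u\in\mcU^f\}$ is uniformly integrable, and $J(u)+\E[\Psi(u)]$ is finite for some $u\in\mcU^f$. There is an event $A\in\mcG$ such that:
\begin{enumerate}[a)]
\item on $A\cap\{\eta<\infty\}$ we have $\psi(\Gamma(\eta,y,b))\le\psi(y_\eta)$ for all $y\in\bbD$ and $b\in U$;
\item $\Prob[A^c\cap\{0<\eta=\theta<\infty\}]=0$ for every $\bbF$-predictable time $\theta$.
\end{enumerate}
\end{ass}

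Assumption 5.12 and Hypothesis Disc.-B of \cite{P} imply these conditions. Up to a null set, one takes for $A$ the essential union of the events $\{0<\eta=\theta<\infty\}$ over predictable $\theta$.

\begin{thm}\label{thm:random}
Under Assumptions~\ref{ass:dyn}, \ref{ass:rew} and \ref{ass:rh}, the conclusions of Theorem~\ref{thm:main} hold for the functional $J(u)+\E[\Psi(u)]$.
\end{thm}

\begin{proof}
Add $\ett_{[\eta<\infty]}\psi(\xi^{n(\vv)}_\eta(\vv))$ to $\Phi$, and add the same term with $\psi\wedge M$ to $\Phi_M$. The approximation argument is unchanged, so only semi-continuity of the new term has to be checked.

Let $\Lambda$ be the dual $\bbF$-predictable projection of $\ett_{A^c}\ett_{[0<\eta\le t]}$. It is integrable, and it is continuous by b). Hence, as $h\to0$,
\[
\sup_{\tau\in\mcT_0}\Prob[A^c\cap\{\tau<\eta\le\tau+h,\ \eta<\infty\}]\le\E\big[\sup_t(\Lambda_{t+h}-\Lambda_t)\big]\to0 .
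\]
We may therefore add to the definition of $C$ the conditions $t_j\notin(\eta-h_j,\eta)$ on $A^c\cap\{\eta<\infty\}$, for suitable $h_j>0$, and retain an arbitrarily large set.

Let $\vv^n\to\vv$ in $C(\omega)$, with $\eta<\infty$ and $t_j\to\infty$. Put $l=n(\vv)$. Every subsequence has a further subsequence on which $n(\vv^n)$ is a constant $l'\ge l$. Then $t_j=\eta$ for $l<j\le l'$, and $\xi^{l'}_\eta(\vv^n)\to\xi^{l'}_\eta(\vv)$ by Lemma~\ref{lem:det}. On $A^c$ the added conditions force $l'=l$. On $A$, Proposition~\ref{prop:flow}.b) shows that $\xi^{l'}_\eta(\vv)$ is obtained from $\xi^l(\vv)$ by $l'-l$ impulses at time $\eta$. So a) gives $\psi(\xi^{l'}_\eta(\vv))\le\psi(\xi^l_\eta(\vv))$. Upper semi-continuity of $\psi$ completes the proof.
\end{proof}

\subsection{Necessity of shift-continuity}
Let $F$ be a non-anticipative functional of $\R^p$-valued paths, with values in a Euclidean space, such that
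\begin{equation}\label{eq:suplip}
\sup_t|F(t,0)|<\infty,\qquad|F(t,y)-F(t,y')|\le C\sup_{s<t}|y_s-y'_s| .
\end{equation}
Write $y^1$ for the first $p$ coordinates of a path. We say that a problem is \emph{built on $F$} if the following hold.
\begin{itemize}
\item $d\ge p$, and $a$, $\sigma$ and $\gamma(\cdot,\cdot,e)$ are Borel functions of $(t,y_{t-},F(t,y^1))$.
\item These functions are Lipschitz and of linear growth in the last two arguments, uniformly in $t$, with constants for $\gamma$ as in Remark~\ref{rem:lip}.
\item Assumptions~\ref{ass:dyn}.ii) and \ref{ass:rew} hold.
\end{itemize}

\begin{thm}\label{thm:sharp}
Under \eqref{eq:suplip} the following are equivalent.
\begin{enumerate}[(i)]
\item Every problem built on $F$ has an optimal control in $\mcU^f$.
\item $F$ is shift-continuous.
\item For all $k$ and all $x_1,\dots,x_k\in\R^p$, the map
\[
(t_1,\dots,t_k)\mapsto F\Big(\cdot\,,\sum_{j=1}^kx_j\ett_{[t_j,\infty)}\Big)
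\]
is continuous from $\R_+^k$ to $L^1_{\rm loc}(\R_+)$.
\end{enumerate}
If (iii) fails, then (i) fails for a problem with no noise, a single available impulse, unit costs, and a bounded running reward that is Lipschitz in the state.
\end{thm}

\begin{proof}
(ii)$\Rightarrow$(i). The functional $y_{t-}$ is shift-continuous, and hence so are the coefficients. Apply Remark~\ref{rem:lip} and Theorem~\ref{thm:main}.

(iii)$\Rightarrow$(ii). Let $y^n\rightsquigarrow y$ as in Definition~\ref{def:shift}, and fix $T,\eps>0$. There are increasing homeomorphisms $\lambda_n$ of $\R_+$, converging uniformly to the identity, with $\|z^n-z\circ\lambda_n\|_T\to0$. Choose a right-continuous step path $w$ with finitely many steps and $\|z-w\|_{T+1}\le\eps$. Put
\[
\tilde y^n=w\circ\lambda_n+\sum_jx_j\ett_{[t^n_j,\infty)},\qquad\tilde y=w+\sum_jx_j\ett_{[t_j,\infty)} .
\]
These paths are sums of the same steps, located at converging times. So (iii) gives $F(\cdot,\tilde y^n)\to F(\cdot,\tilde y)$ in $L^1[0,T]$. Since $\limsup_n\|y^n-\tilde y^n\|_T\le\eps$ and $\|y-\tilde y\|_T\le\eps$, it follows from \eqref{eq:suplip} that
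\[
\limsup_n\int_0^T|F(t,y^n)-F(t,y)|\,dt\le2CT\eps .
\]
As $\eps$ was arbitrary, $F$ is shift-continuous.

(i)$\Rightarrow$(iii). Suppose that (iii) fails. Then there are $T,\eps>0$ and paths $y^n=\sum_{j\le k}x_j\ett_{[t^n_j,\infty)}$ and $y=\sum_{j\le k}x_j\ett_{[t_j,\infty)}$, with $t^n_j\to t_j$, such that
\[
\int_0^T|F(t,y^n)-F(t,y)|\,dt\ge\eps\quad\text{for all }n .
\]
After passing to a subsequence, relabelling and increasing $T$, we may assume that $t^n_1\le\dots\le t^n_k<T$ and $t_k<T$. Let $m(t)=\#\{j:t_j\le t\}$. Let $g:\R\to\R^p$ be Lipschitz with $g(j)=x_1+\dots+x_{j\wedge k}$ for integers $j\ge0$, so that $y=g\circ m$.

Take a state $(X^1,X^2,X^3)\in\R^p\times\R\times\R$ starting at zero, and let $U$ be a singleton. An intervention sends $(x^1,x^2,x^3)$ to $(g(x^2+1),x^2+1,x^3)$. Between interventions $X^1$ and $X^2$ are constant, while
\[
dX^3_t=\ett_{[t<T]}\,|F(t,X^1)-F(t,y)|\,dt .
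\]
Thus $X^2$ counts the interventions and $X^1=g(X^2)$. Set $\ell=1$ and
\[
\phi(t,x)=-\ett_{[0,T)}(t)\big(1\wedge|x^2-m(t)|\big)+\ett_{[T,T+1)}(t)\big(\eps\wedge|x^3|+k\wedge|x^2|\big).
\]
This problem is built on $F$. The total reward along any sequence of interventions is
\[
\eps\wedge X^3_T-\int_0^T1\wedge|X^2_t-m(t)|\,dt+\Big(\int_T^{T+1}k\wedge X^2_t\,dt-X^2_\infty\Big).
\]
The last bracket is non-positive. If the middle integral vanishes, then $X^2=m$ and $X^1=y$ on $[0,T)$, so that $X^3_T=0$. The total reward is therefore always strictly less than $\eps$, and $J(u)<\eps$ for every control. On the other hand, intervening at $t^n_1,\dots,t^n_k$ earns at least $\eps-\sum_j|t^n_j-t_j|$. The supremum is $\eps$ and it is not attained.
\end{proof}

The theorem concerns the whole class of problems built on $F$. A particular problem may still have an optimal control when (iii) fails. We close with two applications of the test.

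\begin{example}
Let $F(t,y)=\int_{[0,t)}y_s\,\kappa_t(ds)$ for a measurable kernel of sub-probability measures, and put $\kappa^T=\int_0^T\kappa_t\,dt$. For $s<s'$,
\[
\int_0^T\big|F(t,\ett_{[s,\infty)})-F(t,\ett_{[s',\infty)})\big|\,dt=\kappa^T([s,s')).
\]
By linearity, all problems built on $F$ have optimal controls if and only if each $\kappa^T$ is atomless. In comparison, \eqref{eq:Lp} requires each $\kappa^T$ to have a bounded density. Already the smooth variable delay $F(t,y)=y_{t^2/(1+t)}$, $t>0$, meets the first condition and violates the second.
\end{example}

\begin{example}
The running maximum $F(t,y)=\sup_{s<t}y_s$ satisfies \eqref{eq:suplip}. It fails (iii), as the paths $\ett_{[1,\infty)}-\ett_{[1+1/n,\infty)}$ show. Hence some problems with Lipschitz dependence on the running maximum have no optimal control. In particular, Lipschitz continuity in the supremum norm alone does not guarantee existence.
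\end{example}

\end{document}
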